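# A Level-Crossing Proof of the MMD-CUSUM Guarantees for Mixing Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Gupta, Sun and Shroff bounded the average run length (ARL) and the average detection delay (ADD) of the MMD-CUSUM test under exponential $\alpha/\beta$-mixing and fast $\phi$-mixing. We give a short proof of these guarantees that needs no concentration inequality. The increments collected while a CUSUM statistic is above a given level have a nonnegative sum. Together with a covariance bound, this forces the time spent above the level to shrink by a fixed factor, up to a mixing error, each time the level is raised. Under $\alpha/\beta$-mixing, the resulting ARL bound improves the original exponent by a power of $\log b$, where $b$ is the threshold. Under $\phi$-mixing, it supplies a constant that the original statement omits and that we show to be necessary. The ADD bound follows from the same estimates.

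**Index Terms:** Change point detection, CUSUM, level crossings, mixing processes.

## I. INTRODUCTION

A sequential change detector should rarely stop before a change and should stop soon after one. The MMD-CUSUM test attempts this without a model of the data. It compares each incoming block with a reference sample in maximum mean discrepancy (MMD) [2], subtracts an offset, and accumulates the results by Page's rule [3].

The main theorem of Chen, Gupta, Sun and Shroff [1] says that false alarms remain rare when the observations are dependent. The logarithm of the ARL grows at least linearly in the threshold $b$ under fast $\phi$-mixing, and at least like $b^{\gamma/(\gamma+1)}$ when the $\alpha$- or $\beta$-mixing coefficients decay like $\exp(-cn^\gamma)$. A companion theorem bounds the ADD linearly in $b$.

Their proof first develops Hoeffding-type inequalities, by a martingale decomposition in the $\phi$-mixing case and by moment generating functions of interlaced subsequences in the other cases. It then takes a union bound over all windows and optimizes over the window length and the horizon. We replace all of this by a recursion for one quantity, the expected time that the statistic spends above a level.

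Sections II and III set up the problem, and Section IV states the results. Section V compares the constants with those of [1], and Section VI concludes. The proofs of the main results are in the Appendix.

### A. Related works

Kernel CUSUM tests were analyzed for independent data in [4] and for uniformly ergodic Markov chains in [5]. The proof in [1] follows the union-bound scheme of [5]. For uniformly ergodic Markov and hidden Markov models, Zhang, Sun, Herrera and Zou [6] use an exponential supermartingale instead. Their argument needs every increment to have negative conditional mean given the past, which can fail under the assumptions of [1].

The tail estimates in [1] could also be replaced by general inequalities for mixing sequences, such as those in [7], [8]. This moves the work into the proofs of those inequalities. The one in [8], for instance, rests on a Cantor-type construction and coupling.

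Our ingredients have classical origins. The pathwise inequality of Lemma 7 is a version, at a positive level, of the inequality behind Garsia's proof of the maximal ergodic theorem [9]. Bertsimas, Gamarnik and Tsitsiklis [10] obtained geometric tail recursions for Markov chains from a truncated linear Lyapunov function, and this is the closest antecedent of our method. Telescoping a function of the past inside a covariance is a device used by Rio [7]. The monotonicity used in Appendix D is due to Loynes [11]. We know of no earlier combination of these ideas for CUSUM statistics with mixing increments.

### B. Contributions

We prove both performance theorems of [1] from one telescoping sum and the definitions of the mixing coefficients. The argument uses no martingales, moment generating functions or couplings. It also does without the law of the iterated logarithm, which [1] uses to calibrate the offset.

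The $\alpha/\beta$-mixing bound that we obtain is stronger than the one stated in [1]. The $\phi$-mixing bound is printed there without a constant in the exponent, and in that form it is false. We prove it with a constant at least as large as the one the original argument yields.

## II. BACKGROUND

### A. RKHS and MMD

Let $k$ be a measurable kernel with separable reproducing kernel Hilbert space (RKHS) $\mathcal H$, and suppose $\bar k=\sup_x k(x,x)<\infty$. For probability measures $\pi,\pi'$, put
$$
\mathcal U(\pi)=\int k(x,\cdot)\,d\pi(x),\qquad \mathrm{MMD}(\pi,\pi')=\|\mathcal U(\pi)-\mathcal U(\pi')\|_{\mathcal H}.
$$
Throughout, $R$ denotes an upper bound on the MMD. One can take $R=2\sqrt{\bar k}$ in general, and $R=\sqrt{2\bar k}$ if $k\ge0$.

### B. Mixing processes

For a process $\{X_i\}$, define
$$
\alpha(n)=\sup|\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)|,\qquad
\phi(n)=\sup|\mathbb P(B\mid A)-\mathbb P(B)|.
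$$
The suprema run over all $t$, all $A\in\sigma(X_i:i\le t)$ of positive probability, and all $B\in\sigma(X_i:i\ge t+n)$. Both sequences are nonincreasing. All we need about the $\beta$-mixing coefficient is that $\alpha(n)\le\beta(n)\le\phi(n)$ [12].

**Definition 1.** The process is *exponentially $\alpha$-mixing* if $\alpha(n)\le\bar\alpha\exp(-cn^\gamma)$ for all $n\ge1$ and some $\bar\alpha,c,\gamma>0$. Exponential $\beta$-mixing is defined in the same way, and it implies exponential $\alpha$-mixing with the same $c$ and $\gamma$.

**Definition 2.** The process is *fast $\phi$-mixing* if $\Phi=\sum_{n\ge0}\phi(n)<\infty$. We write $\Phi_1=\sum_{n\ge1}\phi(n)$.

As in [1], a process is called *stationary* if all $X_i$ have the same law $\pi$. We say *strictly stationary* when we mean shift invariance. For a stationary process, set
$$
H_i=k(X_i,\cdot)-\mathcal U(\pi),\qquad \rho_k(n)=\sup_i|\mathbb E\langle H_i,H_{i+n}\rangle|,\qquad \Sigma=\sum_{n\ge0}\rho_k(n).
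$$
Bounded $\mathcal H$-valued variables $\xi,\zeta$ whose $\sigma$-algebras have mixing coefficient $\alpha$ satisfy $|\mathbb E\langle\xi,\zeta\rangle-\langle\mathbb E\xi,\mathbb E\zeta\rangle|\le10\alpha\|\xi\|_\infty\|\zeta\|_\infty$ [13, Lemma 2.2]. Hence $\Sigma<\infty$ under either definition. We use this fact only to calibrate the offset.

## III. PROBLEM FORMULATION

### A. Online change point detection

We are given a reference sample $\mathcal D_h$, consisting of the first $h$ terms of a stationary process with marginal $\mu$. We monitor a stationary process $\{X_i\}$ that is independent of the reference process. Each process satisfies Definition 1 or 2.

The monitored process has marginal $\mu$ when there is no change, and marginal $\nu$ when a change occurs at time zero. For a stopping time $T$, the expectations in these two cases are
$$
\mathrm{ARL}=\mathbb E_\infty[T],\qquad \mathrm{ADD}=\mathbb E_0[T].
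$$

### B. MMD-CUSUM test

Let $\hat\nu_h$ be the empirical measure of $\mathcal D_h$, and let $\hat\mu_{r,t}$ be that of the block $X_{(t-1)r},\dots,X_{tr-1}$. Given an offset $\Delta>0$, a threshold $b>0$ and a minimum sample size $M\ge r$, define
$$
Y_t=\mathrm{MMD}(\hat\mu_{r,t},\hat\nu_h)-\Delta,\qquad s_{n:t}=\sum_{j=n}^tY_j,
$$
$$
\tau=\inf\Big\{t\ge M/r:\ \max_{1\le n\le t}s_{n:t}>b\Big\},\qquad T=r\tau .
$$
Thus $\tau$ counts blocks and $T$ counts samples.

Let $C(r,h)$ be any number with $C(r,h)\ge\sqrt{(1+2\Sigma)/r}$, where $\Sigma$ refers to the monitored process. This covers the choice in [1], which adds a term of order $\sqrt{(\log\log h)/h}$ to the square root.

**Lemma 1.** *Let the monitored process have marginal $\pi$. Almost surely, for all sufficiently large $h$ and all $t$,*
$$
\big|\mathbb E[Y_t\mid\mathcal D_h]+\Delta-\mathrm{MMD}(\pi,\mu)\big|\le C(r,h). \tag{1}
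$$

*Proof.* By independence and the triangle inequality, the left side is at most $\mathbb E\,\mathrm{MMD}(\hat\mu_{r,t},\pi)+\mathrm{MMD}(\hat\nu_h,\mu)$. Expanding the squared norm gives $\mathbb E\,\mathrm{MMD}(\hat\mu_{r,t},\pi)^2\le2\Sigma/r$. So the first term is below $C(r,h)$ by a margin independent of $h$ and $t$.

The second term tends to zero almost surely. Indeed, its mean square is $O(1/h)$ by the same expansion, and this is summable along $h=j^2$. For $j^2\le h<(j+1)^2$, we have $\mathrm{MMD}(\hat\nu_h,\hat\nu_{j^2})\le 2R/j$. ∎

As in the proofs of [1], the reference sample is held fixed. From now on we condition on a sample $\mathcal D_h$ for which (1) holds.

Each $Y_t$ is then a function of one block, with values in $[-\Delta,R-\Delta]$. Blocks $t$ and $t+n$ are at least $n$ samples apart, so at lags $n\ge1$ the mixing coefficients of $\{Y_t\}$ are at most those of $\{X_i\}$.

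## IV. MAIN RESULTS

We first describe the method. Write the statistic in its recursive form,
$$
W_0=0,\qquad W_t=(W_{t-1}+Y_t)^+=\max\Big\{0,\max_{1\le n\le t}s_{n:t}\Big\},
$$
and let
$$
L_N(x)=\sum_{t=1}^N\mathbb P(W_t>x)
$$
be the expected time spent above level $x$ up to time $N$. An alarm by time $N$ has probability at most $L_N(b)$, so it suffices to bound this quantity.

Every stay above $x$ starts from below, so the increments collected above $x$ have a nonnegative sum. Their means are negative. The deficit, of order $L_N(x)$, must therefore be made up by correlation between the increments and the event $\{W_t>x\}$. Mixing limits this correlation to paths that have recently crossed $x$. Consequently, a fixed fraction of the time above $x$ is spent close to $x$, and $L_N$ decays as the level rises.

**Theorem 2.** *Suppose there is no change and $\Delta\ge C(r,h)+\delta$ with $\delta>0$. The following bounds hold for all sufficiently large $b$.*

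1. *Under exponential $\alpha$- or $\beta$-mixing, for any fixed $0<c_0<\min\{c,\,1/(4R(\gamma+1))\}$,*
$$
\mathrm{ARL}\ge M-1+\exp\big(c_0\,(b\log b)^{\gamma/(\gamma+1)}\big). \tag{2}
$$
2. *Under fast $\phi$-mixing,*
$$
\mathrm{ARL}\ge M-1+\exp(\kappa\, b\delta),\qquad \kappa=\frac1{(1+2\Phi_1)R^2}. \tag{3}
$$

*If the monitored process is strictly stationary, the required size of $b$ does not depend on $M$.*

*Proof.* See Appendix D.

The exponent in (2) eventually exceeds every constant multiple of $b^{\gamma/(\gamma+1)}$. In particular, (2) implies the first bound of [1, Theorem 2] exactly as printed:
$$
\mathrm{ARL}\ge M-1+\exp\big(b^{\frac{\gamma}{\gamma+1}}\delta^{\frac{\gamma+2}{\gamma+1}}\big)(1+o(1)).
$$
Inequality (3) is the second bound of that theorem with its constant restored; see Section V-A.

**Theorem 3.** *Suppose a change occurs at time zero and, for some $\delta>0$,*
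$$
d:=\mathrm{MMD}(\mu,\nu)-C(r,h)-\Delta-\delta>0.
$$
*Under any of the three mixing conditions, there is a constant $K_0$, independent of $b$ and $M$, such that*
$$
\mathbb E_0[\tau]\le\max\{M/r,\ b/d\}+K_0 .
$$
*Equivalently, $\mathrm{ADD}\le\max\{M,\ rb/d\}+rK_0$.*

*Proof.* See Appendix E.

This gives the bound $\max\{M,b/d\}(1+o(1))$ of [1, Theorem 3], whose proof measures time in blocks. When time is measured in samples the factor $r$ is unavoidable, because $T\ge rb/R$ on every path.

Both theorems follow from two estimates on $L_N$, which involve neither kernels nor stationarity.

**Assumption A.** The real random variables $Y_1,Y_2,\dots$ take values in a common interval of length $R$ and satisfy $\mathbb E Y_t\le-\delta$, where $0<\delta<R$. Their mixing coefficients at lags $n\ge1$ are at most $\alpha(n)$ and $\phi(n)$.

**Proposition 4.** *Under Assumption A, if $\Phi_1<\infty$, then for all $N\ge1$ and $b\ge0$,*
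$$
L_N(b)\le N\Big(1-\frac{\delta}{(1+2\Phi_1)R}\Big)^{\lfloor b/R\rfloor}.
$$

*Proof.* See Appendix B.

**Proposition 5.** *Under Assumption A, suppose $\sigma^2:=R^2\big(1+2\sum_{j\ge1}\alpha(j)\big)<\infty$. Then for all $N\ge1$, $b\ge0$ and integers $n\ge4\sigma^2/\delta^2$,*
$$
L_N(b)\le N\bigg[\Big(\frac{\sigma}{\delta\sqrt n}\Big)^{\lfloor b/(2nR)\rfloor}+\frac{2R\alpha(n)}{\delta}\bigg]. \tag{4}
$$
*In particular, under exponential $\alpha$-mixing, for $c_0$ as in Theorem 2, all sufficiently large $b$ and all $N$,*
$$
L_N(b)\le N\exp\big(-c_0(b\log b)^{\gamma/(\gamma+1)}\big). \tag{5}
$$

*Proof.* See Appendix C.

## V. DISCUSSION

### A. Comparison with the original constant

In [1], the exponent in the $\phi$-mixing case is printed as $b\delta$. The tail bound used to derive it [1, Appendix D, Case 2] contains a factor $(2\Phi+1)^2$, which is dropped in the following line. If that factor is kept, the argument there gives the exponent
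$$
\frac{4b\delta}{(2\Phi+1)^2R^2},
$$
where [1] takes $R^2=2\bar k$.

Our exponent is at least this large. If the marginal law gives every event probability $0$ or $1$, the increments are almost surely constant and no false alarm occurs. Otherwise, taking $A=B$ to be an event in $\sigma(X_0)$ with probability in $(0,1/2]$ shows that $\phi(0)\ge1/2$. Therefore
$$
(2\Phi+1)^2\ge4(1+\Phi_1)^2\ge4(1+2\Phi_1).
$$

### B. The constant cannot be omitted

Take the state space $\{0,1\}$ and $k(x,y)=\mathbf 1\{x=y\}$, so that $\bar k=1$ and $\mathrm{MMD}(\pi,\pi')=\sqrt2\,|\pi(1)-\pi'(1)|$. For $0<\varepsilon\le1/10$, consider the stationary Markov chain that moves from $0$ to $1$ with probability $\varepsilon^2$ and from $1$ to $0$ with probability $\varepsilon$. With $\lambda=1-\varepsilon-\varepsilon^2$, we have
$$
\mu(1)=\frac{\varepsilon}{1+\varepsilon},\qquad \phi(n)=\mu(0)\lambda^n,\qquad \rho_k(n)=2\mu(0)\mu(1)\lambda^n .
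$$
Hence $\Sigma\le2$ and $\Phi=1/(\varepsilon(1+\varepsilon)^2)$.

Take $M=r=25$. For large $h$ we may choose $C(r,h)=\delta=1/2$ and $\Delta=1$. Almost surely, for large $h$, a block of ones has
$$
Y_t=\sqrt2\,(1-\hat\nu_h(1))-1>1/4 .
$$
So $\ell=\lfloor4b\rfloor+1$ consecutive blocks of ones raise an alarm. Whatever the past, the next $\ell$ blocks consist of ones with probability at least $\varepsilon^2(1-\varepsilon)^{25\ell}$. It follows that $\mathrm{ARL}\le25\ell\,\varepsilon^{-2}(1-\varepsilon)^{-25\ell}$, and so
$$
\limsup_{b\to\infty}\frac{\log\mathrm{ARL}}b\le-100\log(1-\varepsilon)\le106\,\varepsilon\le\frac{106}{\Phi}.
$$
For $\varepsilon=10^{-3}$ this is less than $\delta$, which rules out the exponent $b\delta$. Letting $\varepsilon\to0$ shows that the order $1/\Phi$ of $\kappa$ in (3) is best possible.

## VI. CONCLUSION

The ARL and ADD guarantees for the MMD-CUSUM test follow from a recursion for the time spent above a level. The recursion uses only boundedness, the sign of the drift and a covariance bound, so it applies to other CUSUM statistics with bounded increments.

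We have not optimized the bounds. For independent increments, Hoeffding's lemma gives a better numerical factor than (3). Under $\alpha$-mixing, the much harder inequality of [8] leads to a larger power of $b$ than (2).

## APPENDIX

### A. Auxiliary Facts

We work under Assumption A in Appendices A–C. Set $Y_t=-\delta$ and $W_t=0$ for $t\le0$, which preserves the recursion for $W_t$. Since $Y_t\le\mathbb EY_t+R$, we always have
$$
W_t\le W_{t-1}+R. \tag{6}
$$

The first lemma records two standard covariance bounds.

**Lemma 6.** *Let $n\ge1$. Let $U$ be a function of $\{Y_t\}_{t\le s}$, and let $V$ be a function of $\{Y_t\}_{t\ge s+n}$ with values in an interval of length $v$.*

1. *If $U$ takes values in an interval of length $u$, then $|\mathrm{Cov}(U,V)|\le uv\,\alpha(n)$.*
2. *If $U$ takes values in $\{-1,0,1\}$, then $|\mathrm{Cov}(U,V)|\le v\,\phi(n)\,\mathbb E|U|$.*

*Proof.* For indicators, these are the definitions of the coefficients. In general, write $V=v_0+\int_0^v\mathbf 1\{V>v_0+y\}\,dy$, where $v_0$ is the left endpoint of its interval. In part 1, do the same for $U$. In part 2, write $U=\mathbf 1\{U=1\}-\mathbf 1\{U=-1\}$. ∎

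**Lemma 7.** *For $n\ge1$ and $x\ge(n-1)R$, on every path,*
$$
\sum_{t=1}^N s_{t-n+1:t}\,\mathbf 1\{W_t>x\}\ge0 .
$$

*Proof.* If $W_t>x$, then $W_{t-n+1},\dots,W_t$ are all positive by (6), so $W_t-W_{t-n}=s_{t-n+1:t}$. Hence, whether or not $W_t>x$,
$$
(W_t-x)^+-(W_{t-n}-x)^+\le s_{t-n+1:t}\,\mathbf 1\{W_t>x\}.
$$
Summed over $1\le t\le N$, the left side telescopes to $\sum_{t=N-n+1}^N(W_t-x)^+\ge0$. ∎

### B. Proof of Proposition 4

Fix $x\ge0$ and put $I_t=\mathbf 1\{W_t>x\}$. A *run* is a maximal interval of times in $\{1,\dots,N\}$ on which $I_t=1$. Let $K$ be the number of runs.

Over a run $[u,v]$, the differences $Y_{t+1}-Y_t$ add up to $Y_{v+1}-Y_u\ge-R$. So Lemma 7 with $n=1$ gives
$$
\sum_{t=1}^NY_{t+1}I_t\ge-RK .
$$
Taking expectations and using $\mathbb EY_{t+1}\le-\delta$, we get
$$
\delta L_N(x)\le R\,\mathbb EK+\sum_{t=1}^N\mathrm{Cov}(I_t,Y_{t+1}).
$$

Now write $I_t=\sum_{s=1}^t(I_s-I_{s-1})$ and apply Lemma 6(2) to each term. Each run accounts for at most two changes of $I$, so
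$$
\sum_{t=1}^N\mathrm{Cov}(I_t,Y_{t+1})\le R\sum_{s=1}^N\mathbb E|I_s-I_{s-1}|\sum_{t\ge s}\phi(t+1-s)\le2R\Phi_1\,\mathbb EK .
$$

By (6), each run begins at a time $u$ with $x<W_u\le x+R$. Thus $\mathbb EK\le L_N(x)-L_N(x+R)$, and we obtain
$$
\delta L_N(x)\le(1+2\Phi_1)R\,\big(L_N(x)-L_N(x+R)\big).
$$
This says that raising the level by $R$ multiplies $L_N$ by at most $1-\delta/((1+2\Phi_1)R)$. Apply it $\lfloor b/R\rfloor$ times, and use $L_N\le N$. ∎

### C. Proof of Proposition 5

Fix $x\ge2nR$, and put $Z_t=s_{t-n+1:t}$ and $V_t=|Z_t-\mathbb EZ_t|\in[0,nR]$. Lemma 6(1) gives $\mathrm{Var}\,Z_t\le n\sigma^2$, so $\mathbb EV_t\le\sigma\sqrt n$.

By (6), $W_t>x$ implies $W_{t-2n}>x-2nR$. The latter event is determined more than $n$ steps before the first term of $Z_t$. Using Lemma 7 with $\mathbb EZ_t\le-n\delta$, and then Lemma 6(1), we find
$$
\begin{aligned}
n\delta L_N(x)&\le\sum_{t=1}^N\mathbb E\big[(Z_t-\mathbb EZ_t)\mathbf 1\{W_t>x\}\big]\\
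&\le\sum_{t=1}^N\mathbb E\big[V_t\,\mathbf 1\{W_{t-2n}>x-2nR\}\big]\\
&\le\sigma\sqrt n\,L_N(x-2nR)+NnR\,\alpha(n).
\end{aligned}
$$
Divide by $n\delta$ and iterate $\lfloor b/(2nR)\rfloor$ times, starting from $x=b$. Since $\sigma/(\delta\sqrt n)\le1/2$, the error terms sum to at most $2NR\alpha(n)/\delta$. This proves (4).

For (5), take $n=\lceil(b\log b)^{1/(\gamma+1)}\rceil$. As $b\to\infty$,
$$
\Big\lfloor\frac b{2nR}\Big\rfloor\log\frac{\delta\sqrt n}\sigma\sim\frac{(b\log b)^{\gamma/(\gamma+1)}}{4R(\gamma+1)},
\qquad
\alpha(n)\le\bar\alpha\exp\big(-c(b\log b)^{\gamma/(\gamma+1)}\big).
$$
Substituting in (4) gives (5). ∎

### D. Proof of Theorem 2

By (1), $\mathbb E_\infty Y_t\le-\delta$. If $\delta\ge R$, then $Y_t\le0$ and the test never stops. Otherwise Assumption A holds, and Proposition 4 or 5 gives $L_N(b)\le N\eta$ for all $N$, with an explicit $\eta=\eta(b)$. Since $\mathbb P_\infty(\tau\le N)\le L_N(b)$,
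$$
\mathrm{ARL}\ge\mathbb E_\infty[\tau]\ge\sum_{N\ge0}(1-N\eta)^+\ge\int_0^\infty(1-u\eta)^+\,du=\frac1{2\eta}. \tag{7}
$$

In case 1, apply (5) with a slightly larger admissible $c_0$. In case 2, $\eta=(1-a)^{\lfloor b/R\rfloor}$ with $a=\kappa\delta R\in(0,1)$, and $1-a<e^{-a}$. In both cases, the ratio of $1/(2\eta)$ to the exponential in the theorem tends to infinity. This proves (2) and (3) for each fixed $M$.

Suppose now that the process is strictly stationary. Then $W_t$ has the same law as $\max\{0,\max_{2\le n\le t+1}s_{n:t+1}\}$, which is at most $W_{t+1}$. So $\mathbb P_\infty(W_t>b)$ is nondecreasing in $t$. Its averages are at most $\eta$, and hence so is every term.

With $m=\lceil M/r\rceil$, it follows that $\mathbb P_\infty(\tau-m+1\le N)\le N\eta$. The calculation in (7) then gives $\mathbb E_\infty[\tau-m+1]\ge1/(2\eta)$. Since $T\ge M+\tau-m$, we conclude that $\mathrm{ARL}\ge M-1+1/(2\eta)$ for every $M$. ∎

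### E. Proof of Theorem 3

By (1), $\mathbb E_0Y_t\ge d+\delta$; in particular, $\delta<R$. The sequence $Y'_t=d+\delta/2-Y_t$ therefore satisfies Assumption A with $\delta/2$ in place of $\delta$. Define $W'_t$ and $L'_N$ from this sequence.

Let $t\ge t_0:=\max\{M/r,\,b/d\}$. If $\tau>t$, then $s_{1:t}\le b\le dt$, and so $W'_t\ge\sum_{j=1}^tY'_j\ge\delta t/2$. Hence $\mathbb P_0(\tau>t)\le L'_t(\delta t/3)$, and
$$
\mathbb E_0[\tau]=\sum_{t\ge0}\mathbb P_0(\tau>t)\le t_0+1+\sum_{t\ge1}L'_t(\delta t/3).
$$
The last series converges by Proposition 4 or by (5), and it involves neither $b$ nor $M$. ∎
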